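\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A comparison curve for the convergence\\
of the composite Gauss--Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pauwels proved that, on definable problems, the iterates of the composite
Gauss--Newton method with backtracking either tend to infinity or converge, with
finite length, to a critical point. We give a short proof of this theorem. The
steps of the method are bounded by chords of a single definable curve, obtained by
maximizing a Moreau envelope over the sublevel sets of the objective. The proof
uses no Kurdyka--\L ojasiewicz inequality and no subgradient estimate for a merit
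function. The only theorem it takes from tame geometry is the monotonicity theorem
for functions of one variable.
\end{abstract}

\section{Introduction}

Gauss--Newton methods minimize a convex function of a smooth map by linearizing
the map at each step. Burke \cite{Burke} showed that their accumulation points are
critical, and Burke and Ferris \cite{BF} obtained convergence near weak sharp
minima under a regularity condition. Pauwels \cite{Pauwels} replaced such local
conditions by definability of the data in an o-minimal structure, a hypothesis that
covers all semi-algebraic problems. His theorem allows backtracking and requires
neither global Lipschitz constants nor bounded iterates.

The usual route to such a result is the nonsmooth Kurdyka--\L ojasiewicz (KL)
inequality \cite{Kurdyka,BDLS}, combined with a bound on subgradients in terms of
step lengths \cite{ABS}. For Gauss--Newton iterates this bound can fail, and
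existing analyses construct a substitute. Following \cite{BP}, the proof in
\cite{Pauwels} estimates the subdifferential of the value function of the
subproblem, then merges the KL inequalities associated with the different step
parameters. Mukkamala, Fadili and Ochs \cite{MFO} treat general model functions
through a Lyapunov function of two consecutive iterates. Drusvyatskiy, Ioffe and
Lewis \cite{DIL} use Ekeland's principle to find almost critical points near the
iterates. Recently, Xu, Li and Pong \cite{XLP} obtained finite length for bounded
model-based sequences from the KL property of a weakly convex objective itself,
using approximate subdifferentials and a Br\o ndsted--Rockafellar relation.

We show that the theorem of \cite{Pauwels} needs neither the subgradient bound nor
the KL inequality. Let $r_k$ be the objective value at the iterate $x_k$. By
comparing function values, we find a bounded definable curve $\gamma$ and a
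constant $C$ such that
\[
\|x_{k+2}-x_{k+1}\|\le C\,\|\gamma(r_{k+2})-\gamma(r_k)\|
\]
whenever $x_k$ is near a given accumulation point. Each coordinate of
$\gamma(r_k)$ is eventually monotone, so the right-hand side is summable.

Controlling trajectories by a curve that selects a worst point at each level is a
known idea. Such a curve, called a talweg, underlies Kurdyka's proof of his
inequality \cite{Kurdyka} and is studied in \cite{BDLM,DD}. There the selection is
made according to the size of a gradient or of a generalized derivative. The paper
\cite{BDLM} also analyzes the exact proximal algorithm through distances between
sublevel sets, under a KL hypothesis. The two estimates we use on the algorithm,
\eqref{eq:descent} and \eqref{eq:compare} below, are standard (see the proof of
\cite[Theorem 3.1]{DIL} for the second), and a link between the method and the
Moreau envelope appears in \cite{DP}. The induction that confines the iterates to a
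ball is the usual one \cite{AMA,ABS}. What is new, to our knowledge, is the
selection of the curve by the values of the envelope, together with its use at the
two levels $r_k$ and $r_{k+2}$. Neither the envelope nor the curve is ever
differentiated.

Section \ref{sec:setting} states the theorem and Section \ref{sec:prelim} collects
background material. The curve is constructed in Section \ref{sec:curve}, and
Section \ref{sec:proof} concludes the argument.

\section{Problem setting and main result}\label{sec:setting}

The problem under study is
\begin{equation}\label{eq:problem}
\min_{x\in D} f(x),\qquad f=g\circ F,
\end{equation}
under the hypotheses of \cite{Pauwels}, which are in force throughout.

\begin{assumption}\label{ass}
The map $F\colon\RR^n\to\RR^m$ is of class $C^2$, the function
$g\colon\RR^m\to\RR$ is convex, and the set $D\subset\RR^n$ is nonempty, closed and
convex. All three are definable in one o-minimal structure on the real field.
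\end{assumption}

For $x,y\in\RR^n$ and $\mu>0$, put
\[
h(x,y)=g\bigl(F(x)+\nabla F(x)(y-x)\bigr),\qquad
q_\mu(x,y)=h(x,y)+\frac{\mu}{2}\|y-x\|^2,
\]
where $\nabla F$ is the Jacobian of $F$. The function $q_\mu(x,\cdot)$ is
continuous and $\mu$-strongly convex, so it has a unique minimizer $p_\mu(x)$ on
$D$. The algorithm is the following; its parameter $\sigma$ is called $\mu_0$ in
\cite{Pauwels}.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\begin{center}\textbf{Composite Gauss--Newton}\end{center}
Fix $x_0\in D$, $\sigma>0$ and $\tau>1$. For $k=0,1,\dots$

\smallskip
\textbf{Step 1.} Start from $\mu=\sigma$.

\textbf{Step 2.} As long as $f(p_\mu(x_k))>q_\mu(x_k,p_\mu(x_k))$, replace $\mu$
by $\tau\mu$.

\textbf{Step 3.} Put $\mu_k=\mu$ and $x_{k+1}=p_{\mu_k}(x_k)$.
\end{minipage}}
\end{center}

We prove the following lemma in Section \ref{sec:curve} and the theorem in Section
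\ref{sec:proof}.

\begin{lemma}\label{lem:descent}
Step 2 always terminates, and for every $k$,
\begin{equation}\label{eq:descent}
\frac{\sigma}{2}\|x_{k+1}-x_k\|^2\le f(x_k)-f(x_{k+1}).
\end{equation}
\end{lemma}

\begin{theorem}[Pauwels \cite{Pauwels}]\label{th:main}
Let Assumption \ref{ass} hold. Then exactly one of the following occurs.
\begin{itemize}
\item $\|x_k\|\to+\infty$.
\item The sequence $(x_k)$ converges to a critical point of \eqref{eq:problem},
$\sum_k\|x_{k+1}-x_k\|<+\infty$, and $\sup_k\mu_k<+\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
The proof uses less than Assumption \ref{ass}. It applies unchanged if $F$ is
$C^1$ with a locally Lipschitz Jacobian, and only the restriction of $f$ to $D$
has to be definable, not $F$ and $g$ separately.
\end{remark}

\section{Notations and preliminary results}\label{sec:prelim}

\subsection{Notations}

Norms are Euclidean. Let $i_D$ equal $0$ on $D$ and $+\infty$ elsewhere. A point
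$\bar x\in D$ is \emph{critical} for \eqref{eq:problem} if $0$ is a limiting
subgradient of $f+i_D$ at $\bar x$. It suffices for this that $0$ be a Fr\'echet
subgradient, that is, $f(z)\ge f(\bar x)+o(\|z-\bar x\|)$ as $z\to\bar x$ in $D$
\cite[Definition 8.3]{RW}.

An o-minimal structure on the real field is a family of subsets of the spaces
$\RR^p$, called \emph{definable}. It contains the semi-algebraic sets and is stable
under Boolean operations, products and projections, and its members in $\RR$ are
the finite unions of points and intervals \cite{Coste,vdD}. A map is definable when
its graph is. By these stability properties, a set described by a first-order
formula (logical connectives and quantifiers over real variables) in terms of
definable sets and maps is definable.

\subsection{Results from convex analysis}

Being finite and convex, $g$ is Lipschitz on bounded sets and has a subgradient at
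every point \cite[Theorems 10.4 and 23.4]{Rock}. In particular, its subgradients
are bounded on bounded sets. Strong convexity gives
$q_\mu(x,z)\ge q_\mu(x,p_\mu(x))+\frac{\mu}{2}\|z-p_\mu(x)\|^2$ for $z\in D$.
Taking $z=x$, we get
\begin{equation}\label{eq:strong}
q_\mu(x,p_\mu(x))+\frac{\mu}{2}\|p_\mu(x)-x\|^2\le f(x)
\qquad(x\in D,\ \mu>0).
\end{equation}

\begin{lemma}\label{lem:model}
Let $K\subset D$ be compact. Some closed ball $B$ contains $K$ and all the points
$p_\mu(x)$ with $x\in K$ and $\mu\ge\sigma$. Moreover, there is $L>0$ such that
\begin{equation}\label{eq:model}
|f(y)-h(x,y)|\le\frac{L}{2}\|y-x\|^2\qquad(x,y\in B).
\end{equation}
\end{lemma}

\begin{proof}
The subgradient inequality for $g$ at $F(x)$ gives $M>0$ such that
$h(x,y)\ge f(x)-M\|y-x\|$ for all $x\in K$ and $y\in\RR^n$. With
\eqref{eq:strong}, this yields $\mu\|p_\mu(x)-x\|^2\le M\|p_\mu(x)-x\|$. Thus
$\|p_\mu(x)-x\|\le M/\sigma$ for $\mu\ge\sigma$, and $B$ exists.

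If $\beta>0$ is a Lipschitz constant of $\nabla F$ on $B$, Taylor's formula gives
\[
\|F(y)-F(x)-\nabla F(x)(y-x)\|\le\frac{\beta}{2}\|y-x\|^2\qquad(x,y\in B).
\]
The points $F(y)$ and $F(x)+\nabla F(x)(y-x)$ range over a bounded set, on which
$g$ has a Lipschitz constant $\ell>0$. Take $L=\ell\beta$.
\end{proof}

\subsection{Results from geometry}

We need the following part of the monotonicity theorem; see
\cite[Theorem 2.1]{Coste} or \cite[Chapter 3, (1.2)]{vdD}.

\begin{theorem}\label{th:mono}
A definable function $u\colon(r,+\infty)\to\RR$, with $r\in\RR$, is monotone
(possibly constant) on $(r,r+\eta)$ for some $\eta>0$.
\end{theorem}

\begin{lemma}\label{lem:chords}
If $\gamma\colon[a,+\infty)\to\RR^n$ is bounded and definable, and $(r_k)$ is a
nonincreasing sequence in $[a,+\infty)$, then
$\sum_k\|\gamma(r_{k+1})-\gamma(r_k)\|<+\infty$.
\end{lemma}

\begin{proof}
Let $r=\lim r_k$. If some $r_k$ equals $r$, the terms of the series are eventually
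zero. Otherwise, by Theorem \ref{th:mono}, each coordinate of $\gamma(r_k)$ is a
bounded and eventually monotone sequence, so its increments are absolutely
summable.
\end{proof}

\section{Comparison curve and fundamental properties}\label{sec:curve}

We first check that, locally, an iteration does at least as well as any competitor
$z$, up to a quadratic penalty.

\begin{lemma}\label{lem:compare}
Let $K\subset D$ be compact. There is $b>0$ such that, whenever $x_k\in K$, Step 2
terminates with $\mu_k\le b$, and
\begin{equation}\label{eq:compare}
f(x_{k+1})\le f(z)+b\|z-x_k\|^2\qquad\text{for all }z\in K.
\end{equation}
\end{lemma}

\begin{proof}
Take $L$ from Lemma \ref{lem:model} and put $b=\max\{\sigma,\tau L\}$. By
\eqref{eq:model}, Step 2 accepts every trial value $\mu\ge L$, so it terminates.
The accepted value is either $\sigma$ or $\tau$ times a rejected value, hence
$\mu_k\le b$. For $z\in K$, the acceptance test, the minimality of $x_{k+1}$ and
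\eqref{eq:model} give in turn
\[
f(x_{k+1})\le q_{\mu_k}(x_k,x_{k+1})\le q_{\mu_k}(x_k,z)
\le f(z)+\frac{L+\mu_k}{2}\|z-x_k\|^2.
\]
Finally, $(L+\mu_k)/2\le b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
Given $x_k\in D$, Lemma \ref{lem:compare} with $K=\{x_k\}$ shows that Step 2
terminates. It produces $x_{k+1}\in D$ with
$f(x_{k+1})\le q_{\mu_k}(x_k,x_{k+1})$. Now \eqref{eq:descent} follows from
\eqref{eq:strong} and $\mu_k\ge\sigma$.
\end{proof}

Inequality \eqref{eq:compare} says that $f(x_{k+1})\le e(x_k)$, where
\begin{equation}\label{eq:envelope}
e(x)=\min_{z\in K}\bigl\{f(z)+b\|z-x\|^2\bigr\}
\end{equation}
is a Moreau envelope of $f$ on $K$. Our curve picks, in each sublevel set of $f$,
a point at which this bound is worst.

\begin{lemma}\label{lem:curve}
Let $K\subset D$ be nonempty, compact and definable, let $b>0$, and define $e$ by
\eqref{eq:envelope}. Put $I=[\min_K f,+\infty)$. There is a definable map
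$\gamma\colon I\to K$, not necessarily continuous, such that
\begin{equation}\label{eq:curve}
e(x)\le s+b\|\gamma(s)-\gamma(f(x))\|^2\qquad\text{for all }x\in K,\ s\in I.
\end{equation}
\end{lemma}

\begin{proof}
On $K$, the function $e$ is a minimum of functions with a common Lipschitz
constant, so it is continuous. For $t\in I$, the maximizers of $e$ on the nonempty
compact set $\{x\in K: f(x)\le t\}$ therefore form a nonempty compact set. Let
$\gamma(t)$ be its lexicographically smallest point (minimize the first coordinate,
then the second, and so on). This is a first-order description in terms of $K$ and
$f$, so $\gamma$ is definable.

Let $x\in K$, $s\in I$ and $t=f(x)$. The maximality of $\gamma(t)$, the choice
$z=\gamma(s)$ in \eqref{eq:envelope}, and the inequality $f(\gamma(s))\le s$ give
\[
e(x)\le e(\gamma(t))\le f(\gamma(s))+b\|\gamma(s)-\gamma(t)\|^2
\le s+b\|\gamma(s)-\gamma(t)\|^2.\qedhere
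\]
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

The two cases exclude each other. Suppose that $\|x_k\|\not\to+\infty$, so that
$(x_k)$ has an accumulation point $\bar x\in D$. Write $r_k=f(x_k)$ and
$d_k=\|x_{k+1}-x_k\|$. By \eqref{eq:descent} and the continuity of $f$, the
sequence $(r_k)$ is nonincreasing with limit $f(\bar x)$, and $d_k\to0$. Let
\[
K=\{x\in D:\|x-\bar x\|\le1\},
\]
and take $b$ from Lemma \ref{lem:compare}, then $\gamma$ from Lemma
\ref{lem:curve}. Since $r_k\ge f(\bar x)\ge\min_K f$, the point $\gamma(r_k)$ is
defined for every $k$, whether or not $x_k$ lies in $K$.

\medskip\noindent\emph{Steps are bounded by chords.}
If $x_k\in K$, then \eqref{eq:compare} and \eqref{eq:curve}, with $s=r_{k+2}$, give
\[
r_{k+1}\le e(x_k)\le r_{k+2}+b\|\gamma(r_{k+2})-\gamma(r_k)\|^2.
\]
As $\frac{\sigma}{2}d_{k+1}^2\le r_{k+1}-r_{k+2}$ by \eqref{eq:descent}, we obtain
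\begin{equation}\label{eq:key}
x_k\in K\quad\Longrightarrow\quad
d_{k+1}\le\varepsilon_k:=\sqrt{2b/\sigma}\;\|\gamma(r_{k+2})-\gamma(r_k)\|.
\end{equation}
By Lemma \ref{lem:chords} and the triangle inequality,
$\sum_{k\ge0}\varepsilon_k<+\infty$.

\medskip\noindent\emph{Confinement and finite length.}
Since $\bar x$ is an accumulation point, we can choose $N$ with
\[
\|x_N-\bar x\|+d_N+\sum_{k\ge N}\varepsilon_k\le1.
\]
Then $x_N\in K$. If $x_N,\dots,x_j\in K$ for some $j\ge N$, then \eqref{eq:key}
gives
\[
\|x_{j+1}-\bar x\|\le\|x_N-\bar x\|+d_N+\sum_{k=N}^{j-1}d_{k+1}\le1,
\]
so $x_{j+1}\in K$. Hence for all $k\ge N$ we have $x_k\in K$, and therefore
$\mu_k\le b$ and $d_{k+1}\le\varepsilon_k$. It follows that $(\mu_k)$ is bounded
and $\sum_k d_k<+\infty$. In particular $(x_k)$ converges, and its limit is
$\bar x$.

\medskip\noindent\emph{The limit is critical.}
Letting $k\to\infty$ in \eqref{eq:compare} yields
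\[
f(z)\ge f(\bar x)-b\|z-\bar x\|^2\qquad\text{for all }z\in K.
\]
Since $K$ is a neighborhood of $\bar x$ in $D$, the vector $0$ is a Fr\'echet
subgradient of $f+i_D$ at $\bar x$. Thus $\bar x$ is critical. \qed

\begin{remark}
The multiplier form of criticality follows as well. By the last inequality and
\eqref{eq:model}, $\bar x$ is a local, hence global, minimizer on $D$ of the convex
function $q_{2b+L}(\bar x,\cdot)$. The convex sum and chain rules
\cite[Theorems 23.8 and 23.9]{Rock} then provide $v\in\partial g(F(\bar x))$ such
that $-\nabla F(\bar x)^Tv$ is normal to $D$ at $\bar x$.
\end{remark}

\end{document}
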